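# The Price of Safety: Exactly optimal underestimates and a discrete brachistochrone

Claude

*Autonomous unpublished manuscript*

**Abstract.** An underestimate sequence certifies optimality by maintaining a provable lower bound on the optimal value $F^*$ of a strongly convex composite problem. We ask how quickly such a bound can approach $F^*$, and determine the exact minimax error over all deterministic first order methods, for every condition number and every number $N$ of oracle calls. The answer is governed by a discrete brachistochrone problem in the complex plane. Its solution gives the coefficients of an optimal algorithm, which uses one gradient and one proximal step per iteration. Its multipliers give two objectives that no method can tell apart. If the starting point is at distance $R$ from the solution and $1\ll N\ll\sqrt{L/\mu}$, the optimal error is asymptotic to $\pi^2L^2R^2/(2\mu N^4)$. In this range, certifying a solution costs more than finding one by an unbounded factor.

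## 1 Introduction

This paper concerns the composite problem
$$F^*:=\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$
where $h$ is proper, closed and convex. Its solution is written $x^*$.

**Assumption 1.** The function $f$ is differentiable and, for known constants $0<\mu<L$ and all $x,y\in\mathbb R^n$,
$$\tfrac\mu2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2 .$$

Throughout, $q:=\mu/L$ and $\tilde\mu:=\mu/(1-q)$, so that $1/\tilde\mu+1/L=1/\mu$.

Building on geometric descent [2] and optimal quadratic averaging [6], Jahani, Gudapati, Ma, Tappenden and Takáč [9] introduced underestimate sequences. Their algorithms average quadratic minorants of $F$ and stop when the minimum $\varphi_k^*$ of the average is close to $F(x_k)$. The test is valid however far the solution lies from the starting point. For their accelerated algorithms, the gap contracts by $1-\sqrt q$ per iteration. Recent constructions of certificates by aggregating minorants include [3, 8].

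The exact complexity of *approaching the solution* has since been found. The method ITEM of Taylor and Drori [13] is minimax optimal for the distance to $x^*$ [5], and Prox-ITEM [15] extends it to composite problems. Drori [4] determined the exact minimax value of $f(x_N)-f^*$ for smooth problems. These results concern the upper end of the gap. To our knowledge, the corresponding question for the lower end has not been asked:

> After $N$ oracle calls, how close to $F^*$ can a provably valid underestimate be?

When $h\equiv0$, one available approach is to make the gradient small and report $f(y)-\|\nabla f(y)\|^2/(2\mu)$. With $\|x_0-x^*\|\le R$, this gives an error of order $L^2R^2/(\mu N^4)$ [12]. The best constant we know of comes from the lemniscate method [10], which yields $\varpi^4L^2R^2/(2\mu N^4)$ with $\varpi^4\approx47.27$. We show that the optimal constant is $\pi^2\approx9.87$, and that it is attained for composite problems too. This is a limiting case of a formula that is exact for all $N$ and $q$.

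### 1.1 Contributions

- **Exact minimax error.** Theorem 1 gives the best possible accuracy of an underestimate. No span condition is imposed on the methods, and the value is the same for smooth and composite problems.
- **An optimal algorithm.** Algorithm 1 is a version of Prox-ITEM with complex weights. The imaginary part of its state is a weighted sum of long steps with no term in the starting point, which is what an underestimate requires.
- **A matching obstruction.** We construct two indistinguishable functions. One has a nearby minimizer, and the other has a low minimum.
- **The cost of a certificate.** Theorem 4 gives explicit rates. Corollary 1 gives the number of calls needed to certify $\epsilon$-optimality, with sharp leading constants at low and high accuracy.

### 1.2 Paper Outline

Section 2 defines the problem and states the main theorem. Section 3 constructs the underestimates, and Section 4 presents and analyzes the algorithm. Section 5 proves that no method does better. Section 6 derives explicit rates, and Section 7 concludes.

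## 2 Safe Methods and Admissible Paths

**Definition 1.** A *safe method* with budget $N$ is a deterministic procedure that knows $\mu,L,h,x_0$, evaluates $(f,\nabla f)$ at $N$ adaptively chosen points, and returns a number $\ell$. It must satisfy $\ell\le F^*$ for every $f$ obeying Assumption 1. For $R>0$, the minimax error is
$$\mathcal E_N:=\inf_{\text{safe methods}}\ \sup\{F^*-\ell:\ (f,h,x_0)\text{ with }\|x_0-x^*\|\le R\}.$$

A method may be tuned to $R$, but its output must remain valid when $\|x_0-x^*\|>R$. The underestimates in [6, 9] are safe in this sense.

For any sequence, write $\Delta c_k=c_k-c_{k-1}$.

**Definition 2.** Let $\zeta_k=a_k+ib_k\in\mathbb C$ for $0\le k\le N$, with $\zeta_0=1$. Put $d_k=\Delta\zeta_k$ and $H_k=|\zeta_k|^2-1$. The path is *admissible* if, for $1\le k\le N$,
$$\text{(P1)}\ \ |d_k|^2\le qH_k,\qquad\text{(P2)}\ \ \Delta b_k\ge0,\qquad\text{(P3)}\ \ \Delta H_k\ge2b_N\Delta b_k .$$
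Its *height* is $b_N$. The largest height of an admissible path is denoted by $\Gamma_N$.

Condition (P1) limits the speed to a multiple of the square root of the "depth" $H_k$, as for a bead sliding on a wire. It implies $|\zeta_k|\le(1-\sqrt q)^{-k}$, so the largest height is attained. The path $\zeta_1=\dots=\zeta_N=(1+iq)/(1-q)$ is admissible, so $\Gamma_N>0$.

**Theorem 1.** *For all $0<\mu<L$, $N\ge1$ and $n\ge2N$,*
$$\mathcal E_N=\frac{\tilde\mu R^2}{2\Gamma_N^2}.$$
*The same formula holds if only $h\equiv0$ is allowed. The upper bound holds in every dimension and is achieved without knowledge of $R$.*

Theorem 1 follows from Lemma 1 and Theorems 2 and 3 below.

Completing the square shows that (P1) is equivalent to
$$|(1-q)\zeta_k-\zeta_{k-1}|^2\le q(H_{k-1}+q),\tag{2}$$
with the same cases of equality. For example, $\Gamma_1=q/(1-q)$.

Call an admissible path *tight* if (P1) holds with equality for every $k$, the numbers $a_k$ increase strictly, and $(1-q)a_N=a_{N-1}$.

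**Lemma 1.** *For every admissible path of positive height there is a tight path of at least the same height. Every tight path satisfies*
$$\Delta b_N\ge\Delta a_N>0,\qquad \Delta b_N(\Delta b_N-qb_N)\ge qH_{N-1}.\tag{3}$$

*Proof.* Fix $t\in(0,1]$ and let $\zeta_0^t=1$. For $1\le k<N$ put $\zeta_k^t=a_k^t+itb_k$, where $a_k^t$ is the largest number for which the new path satisfies (P1) at step $k$. We show by induction that $a_k^t$ exists and is positive, and that $H_k^t-H_k$ is nondecreasing.

Let $c=H_{k-1}^t-H_{k-1}\ge0$. The map
$$a+ib\mapsto\sqrt{a^2+(1-t^2)b^2+c}+itb$$
is nonexpansive, raises squared moduli by $c$, and sends $\zeta_{k-1}$ to $\zeta_{k-1}^t$. The image of $\zeta_k$ therefore satisfies (P1). Hence $a_k^t$ exists and $H_k^t-H_k\ge c$. By (2), $a_k^t$ is the larger root of a quadratic. So it gives equality in (P1), depends continuously on $t$, and is at least $a_{k-1}^t/(1-q)$.

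Now put $\zeta_N^t=a_{N-1}^t/(1-q)+ib_N/t$. When $t=1$, the induction step shows that some point with imaginary part $b_N$ satisfies (2) at step $N$, and hence so does $\zeta_N^1$. For small $t$, (2) fails, because $\zeta_{N-1}^t$ stays bounded. Choose $t$ for which equality holds.

The new path satisfies (P2). It satisfies (P3) for $k<N$, because the products $b_N\Delta b_k$ are unchanged. To check (P3) at $k=N$, drop the superscripts and let
$$S=\Delta H_N-2b_N\Delta b_N=a_N^2-a_{N-1}^2-(\Delta b_N)^2 .$$
Since $\Delta a_N=qa_N$ and $(\Delta b_N)^2=qH_N-q^2a_N^2$, we have $S=q(H_N-2b_N^2+2)$. Summing (P3) over $k<N$ gives $H_N-2b_N^2\ge S$. Thus $S\ge q(S+2)$, so $S>0$ and the path is tight.

For (3), let $\varrho=\sqrt{q(H_{N-1}+q)}$. Since $a_{N-1}\ge1$, we have $\varrho>qb_{N-1}$ and $\varrho\ge qa_{N-1}=(1-q)\Delta a_N$. Equality in (2) says that
$$\Delta b_N-qb_N=(1-q)\Delta b_N-qb_{N-1}=\pm\varrho .$$
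The sign is positive by (P2). Hence $(1-q)\Delta b_N\ge\varrho$, and both inequalities follow. ∎

## 3 Underestimates from Short and Long Steps

### 3.1 Preliminary Results

We use the short and long steps of [2, 9], applied to $f$ alone, together with two associated values:
$$\begin{aligned}y^+&=y-\tfrac1L\nabla f(y),& f^+(y)&=f(y)-\tfrac1{2L}\|\nabla f(y)\|^2,\\ y^{++}&=y-\tfrac1\mu\nabla f(y),& f^{++}(y)&=f(y)-\tfrac1{2\mu}\|\nabla f(y)\|^2.\end{aligned}$$
Note that $y^+=(1-q)y+qy^{++}$. The quadratic minorant at $y$ is
$$\phi(x;y)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac\mu2\|x-y\|^2=f^{++}(y)+\tfrac\mu2\|x-y^{++}\|^2 .$$
The next lemma is the interpolation inequality of [14] in this notation.

**Lemma 2.** *For all $x,y$, we have $f^+(x)\ge f^{++}(y)+\tfrac{\tilde\mu}2\|x^+-y^{++}\|^2$, with equality when $x=y$.*

*Proof.* For every $z$, Assumption 1 gives
$$f^{++}(y)+\tfrac\mu2\|z-y^{++}\|^2\le f(z)\le f^+(x)+\tfrac L2\|z-x^+\|^2 .$$
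The maximum over $z$ of $\tfrac\mu2\|z-y^{++}\|^2-\tfrac L2\|z-x^+\|^2$ is $\tfrac{\tilde\mu}2\|x^+-y^{++}\|^2$. Equality for $x=y$ follows from $y^+-y^{++}=\nabla f(y)/\tilde\mu$. ∎

### 3.2 An Underestimate for Composite Functions

Take points $y_k,z_k$ and vectors $s_k$ with $\mu s_k\in\partial h(z_k)$, for $1\le k\le N$. Put $v_k=y_k^{++}$ and $u_k=v_k-s_k$. Given weights $\lambda_k\ge0$ summing to one, a bar denotes the weighted average, so that $\bar v=\sum_k\lambda_kv_k$. Define
$$\varphi(x):=\sum_{k=1}^N\lambda_k\Big[\phi(x;y_k)+\tfrac{\tilde\mu-\mu}2\|v_k-\bar v\|^2+h(z_k)+\mu\langle s_k,x-z_k\rangle\Big].\tag{4}$$

**Lemma 3.** *For all $x$, we have $\varphi(x)=\varphi^*+\tfrac\mu2\|x-\bar u\|^2\le F(x)$, where $\varphi^*:=\varphi(\bar u)$.*

*Proof.* The canonical form follows from $\nabla\varphi(x)=\mu(x-\bar u)$. Since $f(x)=f^+(x)+\tfrac L2\|x-x^+\|^2$, averaging Lemma 2 gives
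$$f(x)\ge\sum_k\lambda_k\big[f^{++}(y_k)+\tfrac{\tilde\mu}2\|v_k-\bar v\|^2\big]+\tfrac{\tilde\mu}2\|x^+-\bar v\|^2+\tfrac L2\|x-x^+\|^2 .$$
The last two terms sum to at least $\tfrac\mu2\|x-\bar v\|^2$. The resulting bound equals the contribution of the first two terms in the bracket of (4). The other two terms form a minorant of $h$. ∎

The variance term in (4) raises the plain average of quadratics used in [6, 9]. Corrections of this kind also appear in [5, 7]. The value $\varphi^*$ can be accumulated with $O(n)$ memory.

## 4 An Optimal Algorithm and Its Convergence Guarantee

### 4.1 The Brachistochrone Underestimate Algorithm

For $\omega=a+ib\in\mathbb C$ and $Z=P+iQ\in\mathbb C^n$, write $\omega\cdot Z=aP+bQ\in\mathbb R^n$. For two complex numbers this is the inner product of the plane.

Fix a tight path. Put $\theta_0=0$ and $\omega_N=2i\Delta b_N$, and for $k=N-1,\dots,1$ define
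$$\theta_k=\frac{|d_k|^2}{\omega_{k+1}\cdot d_{k+1}},\qquad\omega_k=2d_k+\theta_k\omega_{k+1}.$$
Let $c_k=\omega_k\cdot\zeta_k$ and $\gamma_k=(\omega_k\cdot d_k)/c_k$.

All of $d_k,\zeta_k,\omega_k$ lie in the closed first quadrant. Using (3) for $k=N$, we obtain $c_k\ge\omega_k\cdot d_k\ge|d_k|^2>0$, so these quantities are well defined. Moreover,
$$0\le\theta_k\le H_k/H_{k+1}\le1,\qquad(1-\theta_{N-1})c_N=\frac{b_N}{\Delta b_N}\big(2(\Delta b_N)^2-qH_{N-1}\big)\ge2qb_N^2,\tag{5}$$
where the last inequality follows from (3).

> **Algorithm 1: Brachistochrone Underestimate Algorithm (BUA)**
>
> Input: $x_0$ and a tight path. Set $Z_0=x_0\in\mathbb C^n$. For $k=1,\dots,N$:
>
> 1. Set $y_k=\dfrac{H_{k-1}x_{k-1}+2d_k\cdot Z_{k-1}}{(1-q)H_k}$ and $v_k=y_k^{++}$.
> 2. Set $\tilde z_k=\omega_k\cdot(Z_{k-1}+d_kv_k)/c_k$.
> 3. Set $z_k=\arg\min_z\{h(z)+\frac\mu{2\gamma_k}\|z-\tilde z_k\|^2\}$ and $s_k=(\tilde z_k-z_k)/\gamma_k$.
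> 4. Set $u_k=v_k-s_k$, $\ Z_k=Z_{k-1}+d_ku_k$ and $x_k=(1-q)y_k+qu_k$.
>
> Return $\varphi^*$ from (4), with $\lambda_k=\Delta b_k/b_N$.

The coefficients depend only on the path and on $q$, and are computed in advance. With a real path and real directions $\omega_k$, Steps 1–4 are Prox-ITEM [15]. Our analysis extends the potential arguments of [13, 15].

Step 3 gives $\mu s_k\in\partial h(z_k)$, so BUA is safe by Lemma 3. Steps 2–4 give
$$\omega_k\cdot Z_k=c_kz_k,\qquad\operatorname{Im}Z_N=b_N\bar u,\qquad z_N=\bar u .\tag{6}$$

### 4.2 Convergence Analysis

We first normalize the problem. Since $H_{k-1}+2d_k\cdot\zeta_{k-1}=(1-q)H_k$, the algorithm commutes with translations. Adding $\langle g,\cdot\rangle$ to $f$ and subtracting it from $h$ shifts both $v_k$ and $s_k$ by $-g/\mu$. It leaves $y_k,z_k,u_k,x_k,Z_k$ and $\varphi$ unchanged. We may therefore assume
$$x^*=0,\qquad\nabla f(0)=0,\qquad f(0)=h(0)=0,\qquad h\ge0 .$$
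Define
$$\alpha_k=-\frac{f^{++}(y_k)}{\tilde\mu}-\tfrac12\|v_k\|^2,\quad r_k=\frac{f^+(y_k)}{\tilde\mu}-\tfrac12\|y_k^+\|^2,\quad\eta_k=\frac{h(z_k)}\mu,\quad\beta_k=\langle s_k,z_k\rangle-\eta_k .$$
All four are nonnegative. For $\alpha_k$ and $r_k$, use Lemma 2 with one point equal to $0$. For $\beta_k$, use the subgradient inequality at $0$. The same two inequalities give
$$r_j+\alpha_k\ge-\langle y_j^+,v_k\rangle,\qquad\eta_j+\beta_k\ge\langle z_j,s_k\rangle,\tag{7}$$
with equality in both when $j=k$.

From (4), $\varphi(0)=-\tilde\mu\bar\alpha-\tfrac{q\tilde\mu}2\|\bar v\|^2-\mu\bar\beta$. Since $\varphi^*=\varphi(0)-\tfrac\mu2\|\bar u\|^2$ and $\bar v=\bar u+\bar s$, for any weights we have
$$\tfrac2{\tilde\mu}(F^*-\varphi^*)=\|\bar u\|^2+2\bar\alpha+2(1-q)\bar\beta+2q\langle\bar s,\bar u\rangle+q\|\bar s\|^2 .\tag{8}$$

**Lemma 4.** *Let $\zeta_0=1$ and $|d_k|^2=qH_k>0$ for $1\le k\le N$. Run Steps 1 and 4 with arbitrary vectors $s_k$. Put $u_{N+1}=0$ and $T_k=2d_k\cdot Z_k-|d_k|^2u_{k+1}$. Then*
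$$\|Z_N\|^2+\tfrac q2H_N\|s_N\|^2+\sum_{k=1}^N\Big[\Delta H_k\big(\alpha_k+\tfrac q2\|s_k\|^2\big)+\langle s_k,T_k\rangle\Big]\le\|x_0\|^2 .$$

*Proof.* Terms multiplied by $H_0=0$ are read as zero. Let
$$D_k=H_kx_k-H_{k-1}x_{k-1},\qquad E_k=q(H_ks_k-H_{k-1}s_{k-1}).$$
Steps 1 and 4 give $D_k=2d_k\cdot Z_{k-1}+|d_k|^2u_k$. Hence $\langle u_k,D_k\rangle=\|Z_k\|^2-\|Z_{k-1}\|^2$. Since $y_k^+=x_k+qs_k$, applying (7) with $j=k$ and $j=k-1$ yields
$$H_kr_k-H_{k-1}r_{k-1}+\Delta H_k\,\alpha_k\le-\langle u_k+s_k,\,D_k+E_k\rangle .$$
Sum over $k$ and discard $H_Nr_N\ge0$. The terms $\langle u_k,D_k\rangle$ telescope. Summation by parts turns the mixed terms into
$$\sum_k\big(\langle s_k,D_k\rangle+\langle u_k,E_k\rangle\big)=\sum_k\big\langle s_k,\,D_k+|d_k|^2(u_k-u_{k+1})\big\rangle=\sum_k\langle s_k,T_k\rangle .$$
Finally, $2\langle s_k,s_{k-1}\rangle\le\|s_k\|^2+\|s_{k-1}\|^2$ gives
$$\sum_k\langle s_k,E_k\rangle\ge\tfrac q2H_N\|s_N\|^2+\tfrac q2\sum_k\Delta H_k\|s_k\|^2 .$$
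Together these prove the claim. ∎

**Theorem 2.** *Under Assumption 1, BUA with a tight path of height $b_N$ satisfies*
$$0\le F^*-\varphi^*\le\frac{\tilde\mu}{2b_N^2}\|x_0-x^*\|^2 .$$

*Proof.* For $k<N$, the definitions of $\omega_k$ and $\theta_k$ together with (6) give
$$T_k=\omega_k\cdot Z_k-\theta_k\,\omega_{k+1}\cdot Z_{k+1}=c_kz_k-\theta_kc_{k+1}z_{k+1}.$$
The same computation with $\zeta$ in place of $Z$ gives
$$c_k-\theta_kc_{k+1}=2d_k\cdot\zeta_k-|d_k|^2=\Delta H_k .$$
For $k=N$, we have $T_N=c_Nz_N+2\Delta a_N\operatorname{Re}Z_N$ and $c_N=2b_N^2\lambda_N$. Condition (P3) reads $\Delta H_k\ge2b_N^2\lambda_k$. Hence, by (7) and then (5),
$$\begin{aligned}\sum_k\langle s_k,T_k\rangle-2\Delta a_N\langle s_N,\operatorname{Re}Z_N\rangle&\ge\sum_{k<N}\Delta H_k\beta_k+c_N\beta_N+\sum_k(1-\theta_{k-1})c_k\eta_k\\&\ge2b_N^2(\bar\beta+q\eta_N).\end{aligned}$$
By (3), $\tfrac q2H_N=\tfrac12|d_N|^2\ge(\Delta a_N)^2$, so
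$$\|\operatorname{Re}Z_N\|^2+2\Delta a_N\langle s_N,\operatorname{Re}Z_N\rangle+\tfrac q2H_N\|s_N\|^2\ge0 .$$
Insert both estimates into Lemma 4. Using (6), (P3) and Jensen's inequality, we obtain
$$b_N^2\big(\|\bar u\|^2+2\bar\alpha+q\|\bar s\|^2+2\bar\beta+2q\eta_N\big)\le\|x_0\|^2 .$$
Since $\bar u=z_N$, (7) gives $\langle\bar s,\bar u\rangle\le\bar\beta+\eta_N$. The expression in parentheses is therefore at least the right side of (8). ∎

## 5 A Matching Bound for All Safe Methods

This section constructs two smooth functions with identical oracle answers. They are chain functions of the kind used in [4, 5], placed by the resisting oracle of [11]. Their parameters come from the multipliers of the path problem.

### 5.1 The Two Functions

By Lemma 1 there is a tight path of height $b_N=\Gamma_N$. It maximizes a smooth function under finitely many smooth inequality constraints. The Fritz John conditions, which need no constraint qualification, therefore provide nonnegative multipliers $\nu_0$ and $(\nu_k,\sigma_k,\alpha_k)_{k=1}^N$. They are not all zero, they satisfy complementary slackness, and they make
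$$\nu_0b_N+\sum_{k=1}^N\Big[\tfrac{\nu_k}2(qH_k-|d_k|^2)+\sigma_k\Delta b_k+\alpha_k\big(\tfrac12\Delta H_k-b_N\Delta b_k\big)\Big]$$
stationary. Put $\chi=\nu_0-\sum_j\alpha_j\Delta b_j$ and $\Omega_k=\chi+\sigma_k-b_N\alpha_k$ for $k\le N$. In this section, scalars and vectors with index $N+1$ are zero. Stationarity in $a_k$ and $b_k$ reads
$$\nu_k(\Delta a_k-qa_k)=\nu_{k+1}\Delta a_{k+1}+(\alpha_k-\alpha_{k+1})a_k,\tag{9}$$
$$\nu_k(\Delta b_k-qb_k)=\nu_{k+1}\Delta b_{k+1}+(\alpha_k-\alpha_{k+1})b_k+\Omega_k-\Omega_{k+1}.\tag{10}$$

Some $\nu_k$ with $k\ge1$ is positive. Otherwise (9) would give $\alpha\equiv0$, then (10) would give $\nu_0+\sigma_k=0$ for all $k$, and every multiplier would vanish. Set
$$t_k=\sqrt{\nu_k/(a_{k-1}a_k)},\qquad X_k=t_k\Delta a_k,$$
and scale the multipliers so that $\sum_kX_k^2=R^2$.

For orthonormal vectors $e_1,\dots,e_N$, define
$$x^\circ=x_0-\sum_kX_ke_k,\qquad v_k=-t_ka_{k-1}e_k+\sum_{j>k}X_je_j .$$
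For $1\le k\le N+1$, let
$$\psi_k(x)=\tilde\mu\big(\tfrac12\|x-x^\circ\|^2-\langle v_k,x-x^\circ\rangle-\alpha_k\big),\qquad f_k(y)=\min_x\Big\{\max_{j\le k}\psi_j(x)+\tfrac L2\|x-y\|^2\Big\}.$$
Each $f_k$ is the Moreau envelope of a $\tilde\mu$-strongly convex function. It is therefore $L$-smooth and strongly convex with modulus $(1/\tilde\mu+1/L)^{-1}=\mu$. Its minimizer and minimum are those of $\max_{j\le k}\psi_j$. We will use the identity
$$v_k-v_{k+1}=-t_ka_{k-1}e_k+t_{k+1}a_{k+1}e_{k+1}.\tag{11}$$

**Lemma 5.** *The function $f_{N+1}$ has minimum $0$, attained at $x^\circ$. The function $f_N$ has minimum at most $-\tilde\mu R^2/(2\Gamma_N^2)$.*

*Proof.* The first claim holds because $\psi_{N+1}\ge0$ and $\psi_k(x^\circ)\le0$ for all $k$.

For the second, let $\lambda_k=\Delta b_k/b_N$ and $J_k=a_{k-1}b_k-a_kb_{k-1}$. Then
$$w:=\sum_k\lambda_kv_k=-\frac1{b_N}\sum_kt_kJ_ke_k .$$
Subtracting $b_k$ times (9) from $a_k$ times (10) gives
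$$\nu_kJ_k-\nu_{k+1}J_{k+1}=a_k(\Omega_k-\Omega_{k+1}).$$
By (11), this says $b_N\langle v_k-v_{k+1},w\rangle=\Omega_k-\Omega_{k+1}$. Hence $b_N\langle v_k,w\rangle=\Omega_k$, that is,
$$\langle v_k,w\rangle+\alpha_k=(\chi+\sigma_k)/b_N .$$
Since $\sigma_k=0$ whenever $\lambda_k>0$, every index of positive weight maximizes $\psi_k(x^\circ+w)$ over $k\le N$. Therefore
$$\max_{k\le N}\psi_k(x^\circ+w)=\sum_k\lambda_k\psi_k(x^\circ+w)=-\tfrac{\tilde\mu}2\big(\|w\|^2+2\bar\alpha\big).\tag{12}$$

Complementary slackness, summation by parts and (9) give
$$2b_N^2\bar\alpha=\sum_k\alpha_k\Delta H_k=\sum_kH_k(\alpha_k-\alpha_{k+1})=\sum_k\nu_k\Big[\Delta a_k\Big(\frac{H_k}{a_k}-\frac{H_{k-1}}{a_{k-1}}\Big)-qH_k\Big].$$
Expanding $H/a=a+(b^2-1)/a$ shows that
$$\Delta a_k\Big(\frac{H_k}{a_k}-\frac{H_{k-1}}{a_{k-1}}\Big)=|d_k|^2+\frac{(\Delta a_k)^2-J_k^2}{a_{k-1}a_k}.$$
Since $|d_k|^2=qH_k$, we obtain $2b_N^2\bar\alpha=R^2-b_N^2\|w\|^2$. Substituting in (12) proves the claim. ∎

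**Lemma 6.** *Let $1\le k\le N$. If $y-x_0$ is orthogonal to $e_k,\dots,e_N$, then $f_k,\dots,f_{N+1}$ have the same value and gradient at $y$.*

*Proof.* Let $x$ attain the minimum defining $f_k(y)$. The optimality condition gives
$$x-x^\circ=(1-q)(y-x^\circ)+qv\qquad\text{for some }v\in\operatorname{conv}\{v_1,\dots,v_k\}.$$
Thus $\langle x-x^\circ,e_j\rangle=X_j$ for $j>k$. For every $j\ge k$,
$$\langle x-x^\circ,e_j\rangle\ge(1-q)X_j-qt_ja_{j-1}=t_j(\Delta a_j-qa_j).$$
For $k\le j\le N$, (11) and (9) now give
$$\frac{\psi_{j+1}(x)-\psi_j(x)}{\tilde\mu}\le\frac{-\nu_j(\Delta a_j-qa_j)+\nu_{j+1}\Delta a_{j+1}}{a_j}+\alpha_j-\alpha_{j+1}=0 .$$
Adding the later pieces does not change the maximum at $x$ and cannot lower it elsewhere. So $x$ remains the minimizer, with the same value, and each gradient equals $L(y-x)$. ∎

### 5.2 The Resisting Oracle

**Theorem 3.** *Let $n\ge2N$. For every safe method with budget $N$, there is an instance with $h\equiv0$ and $\|x_0-x^*\|=R$ on which $F^*-\ell\ge\tilde\mu R^2/(2\Gamma_N^2)$.*

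*Proof.* The center $x^\circ+v_j$ of $\psi_j$ involves only $e_1,\dots,e_j$. Its minimum value $-\tilde\mu(\tfrac12\|v_j\|^2+\alpha_j)$ does not depend on the orthonormal vectors at all. Hence $f_k$ is determined by $e_1,\dots,e_k$.

When the method queries $y_k$, choose a unit vector $e_k$ orthogonal to the $2k-1$ vectors $e_1,\dots,e_{k-1},y_1-x_0,\dots,y_k-x_0$, and answer according to $f_k$. By Lemma 6, all $N$ answers agree with both $f_N$ and $f_{N+1}$. The method therefore returns the same $\ell$ on both.

Safety on $f_N$ and Lemma 5 force $\ell\le-\tilde\mu R^2/(2\Gamma_N^2)$. On $f_{N+1}$ we have $F^*=0$ and $\|x_0-x^*\|=R$. ∎

This completes the proof of Theorem 1.

## 6 Explicit Rates and the Cost of a Certificate

### 6.1 The Size of $\Gamma_N$

Let $\tau=-\ln(1-\sqrt q)$.

**Theorem 4.**

1. *For all $N$ and $q$, $\ \tfrac15(\cosh N\tau-1)\le\Gamma_N\le6(\cosh N\tau-1)$.*
2. *If $qN^2\le\pi^2/4$, then $\Gamma_N\ge qN^2/\pi$, and hence*
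$$\mathcal E_N\le\frac{\pi^2L^2R^2}{2(1-q)\mu N^4}.$$
3. *If $N\to\infty$ and $qN^2\to0$, then $\Gamma_N=(1+o(1))\,qN^2/\pi$.*

*Proof.* **Part 1.** Define the real path of ITEM by $\xi_0=1$ and
$$(1-q)\xi_k=\xi_{k-1}+\sqrt{q(\xi_{k-1}^2-1+q)}.$$
By (2), it satisfies $(\Delta\xi_k)^2=q(\xi_k^2-1)$. For any admissible path, the real numbers $1+\sum_{j\le k}|d_j|$ are at least $|\zeta_k|$, so they also satisfy (P1). By (2) and induction,
$$\sum_{j\le k}|d_j|\le\xi_k-1,\qquad\text{and in particular}\qquad\Gamma_N\le\xi_N-1 .\tag{13}$$

For the converse, let $h\equiv0$ and run Steps 1 and 4 along $(\xi_k)$ with $s_k=0$. Normalize as in Section 4.2. Lemma 4, applied to every initial segment, gives $\|Z_k\|\le R$ and $\sum_k\Delta H_k\alpha_k\le R^2$. Take $\lambda_k=\Delta H_k/H_N$ in (4). Then
$$H_N\bar u=\sum_k(\xi_k+\xi_{k-1})(Z_k-Z_{k-1}),$$
which has norm at most $4\xi_NR$ by summation by parts. Since $H_N=\xi_N^2-1$, (8) gives
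$$\tfrac2{\tilde\mu}(F^*-\varphi^*)\le\Big(\frac{16\xi_N^2}{H_N^2}+\frac2{H_N}\Big)R^2\le\frac{18R^2}{(\xi_N-1)^2}.\tag{14}$$
This method is safe, so Theorem 3 implies $\Gamma_N\ge(\xi_N-1)/\sqrt{18}$.

It remains to estimate $\xi_N$. Write $\xi_k=\cosh\vartheta_k$ and $\delta=\Delta\vartheta_k\in(0,\vartheta_k]$. The recursion becomes
$$\sqrt q=\sinh\delta-(\cosh\delta-1)\coth\vartheta_k .$$
Since $1\le\coth\vartheta_k\le\coth\delta$, we get $\tanh(\delta/2)\le\sqrt q\le1-e^{-\delta}$, and so $\tau\le\delta\le2\tau$. Also $\xi_N\le e^{N\tau}$ by (P1). With $x=N\tau$, it follows that
$$\cosh x-1\le\xi_N-1\le\min\{\cosh2x,\,e^x\}-1\le6(\cosh x-1).$$
For the last step, use $\cosh 2x$ when $x\le1$ and $e^x$ otherwise.

**Part 2.** Let $\rho=qN^2/\pi^2\le\tfrac14$. Sample the cycloid
$$a(t)=1+\rho(1-\cos t),\qquad b(t)=\rho(t-\sin t)$$
at $t=\pi k/N$. The height is $\pi\rho$, and (P2) is clear. The squared speed $2\rho^2(1-\cos t)$ increases on $[0,\pi]$, so
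$$|d_k|^2\le2q\rho\,(1-\cos(\pi k/N))\le qH_k .$$
For $0<t<\pi$,
$$a'/b'=\cot(t/2)\ge(\pi-t)/2\ge\rho(\pi-t+\sin t)=\pi\rho-b .$$
As $a\ge1$, the function $a^2+b^2-2\pi\rho b$ is nondecreasing. This gives (P3).

**Part 3.** We discretize the classical refraction argument for the brachistochrone. Take a tight path of height $\Gamma_N$, and put $A_k=H_k/2$ and $A=A_N$. By the proof of Part 1, both $\xi_N-1$ and $A$ are $O(qN^2)$.

By (13), $\Delta A_k=d_k\cdot(\zeta_k+\zeta_{k-1})/2$ differs from $\Delta a_k$ by at most $(\xi_N-1)|d_k|$. Hence
$$\sqrt{(\Delta A_k)^2+(\Delta b_k)^2}\le\xi_N\sqrt{2qA_k}.$$
Let $g(t)=\sqrt{\max\{1/t-1/A,\,0\}}$. The Cauchy–Schwarz inequality gives
$$g(A_k)\Delta A_k+\Delta b_k/\sqrt A\le\xi_N\sqrt{2q}.\tag{15}$$
The function $g$ is nonincreasing, and $0\le\Delta A_k\le m:=\xi_N\sqrt{2qA}=O(qN)$. Therefore
$$\sum_kg(A_k)\Delta A_k\ge\int_m^\infty g\ge\tfrac\pi2\sqrt A-2\sqrt m .$$
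Summing (15) and using the inequality of arithmetic and geometric means yields
$$\sqrt{2\pi\Gamma_N}\le\tfrac\pi2\sqrt A+\Gamma_N/\sqrt A\le N\xi_N\sqrt{2q}+2\sqrt m=(1+o(1))N\sqrt{2q}.$$
Together with Part 2, this proves the claim. ∎

*Remark 1.* The method behind (14) does not need $N$ in advance. By (13), on smooth problems its guarantee is within a factor $18$ of $\mathcal E_N$ at every iteration.

*Remark 2.* After $k$ iterations, the accelerated smooth algorithm of [9] gives weight $(1-\sqrt q)^k$ to the initial minorant. For $f=\tfrac L2\|\cdot\|^2$ and $\|x_0\|=R$, evaluating its underestimate at $x^*$ shows that its error is at least $\tfrac12(1-\sqrt q)^k(L-\mu)R^2$. For $q\le\tfrac12$ and $k\ge1/\sqrt q$, the optimal error is of order $(1-\sqrt q)^{2k}\mu R^2$.

### 6.2 Certifying $\epsilon$-Optimality

Let $N(\epsilon)$ be the least budget with the following property in every dimension. Some safe method achieves $F(\hat x)-\ell\le\epsilon$ at one of its query points $\hat x$ whenever $\|x_0-x^*\|\le R$.

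**Corollary 1.**

1. *If $\mu R^2/\epsilon\to0$ and $L^2R^2/(\mu\epsilon)\to\infty$, then*
$$N(\epsilon)=(1+o(1))\Big(\frac{\pi^2L^2R^2}{2\mu\epsilon}\Big)^{1/4}.$$
2. *If $\epsilon\le\mu R^2$ and $q\le\tfrac12$, then, with an absolute implied constant,*
$$N(\epsilon)=\frac1{2\tau}\ln\frac{\mu R^2}\epsilon+O(1/\sqrt q).$$

*Proof.* Let $N_0(\epsilon)$ be the least $N$ with $\Gamma_N^2\ge\tilde\mu R^2/(2\epsilon)$. Theorem 3 gives $N(\epsilon)\ge N_0(\epsilon)$.

For the upper bound, fix $\delta\in(0,1)$ and run BUA with budget $N_0((1-\delta)\epsilon)$. By Lemma 3, $\tfrac\mu2\|\bar u-x^*\|^2\le F^*-\varphi^*\le\epsilon$. Started from a point $z$, FISTA reaches objective error at most $2L\|z-x^*\|^2/(M+1)^2$ after $M$ gradient calls [1, Theorem 4.4]. Start it from $x_0$ or $\bar u$, whichever has the smaller distance bound, and evaluate its output. This gives
$$N(\epsilon)\le N_0((1-\delta)\epsilon)+2+\sqrt{\tfrac2\delta\min\{LR^2/\epsilon,\ 2/q\}} .$$

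In the first regime $q\to0$. Since $\Gamma_N$ is nondecreasing in $N$, Part 3 of Theorem 4 gives the stated asymptotics for $N_0$. Moreover,
$$\sqrt{LR^2/\epsilon}\,/N_0(\epsilon)=O\big((\mu R^2/\epsilon)^{1/4}\big)\to0 .$$
Letting $\delta\downarrow0$ proves the first claim. For the second, take $\delta=\tfrac12$ and apply Part 1 of Theorem 4, using $\sqrt q\le\tau\le2\sqrt q$. ∎

In the first regime, FISTA finds an $\epsilon$-optimal point within $\lceil\sqrt{2LR^2/\epsilon}\rceil=o(N(\epsilon))$ calls. Almost all of the work therefore goes into proving that the point is good. In the second regime, the leading term equals the known lower bound for merely finding such a point [5, Corollary 3].

## 7 Conclusion

We determined exactly how well $N$ first order calls can underestimate the optimal value of a strongly convex composite problem. One planar path problem yields both the optimal algorithm and the functions that prove its optimality. The exact formula concerns deterministic methods in high dimension with a prescribed budget. For the full gap $F(\hat x)-\ell$, we obtained the sharp asymptotic number of calls at low and high accuracy. Its exact minimax value for finite $N$ is not determined here.

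## References

[1] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[2] S. Bubeck, Y. T. Lee and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

[3] M. X. Burns and J. Liang. Accuracy certificates for convex optimization at accelerated rates via primal-dual averaging. arXiv:2604.18321, 2026.

[4] Y. Drori. Exact oracle complexity for function-value suboptimality under weighted initial conditions. arXiv:2609.33360, 2026.

[5] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 68, 2022. arXiv:2101.09740.

[6] D. Drusvyatskiy, M. Fazel and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.*, 28(1):251–271, 2018.

[7] M. I. Florea and Yu. Nesterov. An optimal lower bound for smooth convex functions. *Found. Comput. Math.*, 25, 2025.

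[8] B. Grimmer and A. L. Wang. Implicit primal-dual guarantees in unconstrained first-order minimization. arXiv:2607.20875, 2026.

[9] M. Jahani, N. V. C. Gudapati, C. Ma, R. Tappenden and M. Takáč. Fast and safe: Accelerated gradient methods with optimality certificates and underestimate sequences. arXiv:1710.03695, 2017.

[10] H. Kim, E. K. Ryu and S. Das Gupta. A domain-specific harness for end-to-end automation of optimization research. arXiv:2608.07407, 2026.

[11] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. *Optim. Methods Softw.*, 36(4):773–810, 2021.

[13] A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.*, 199:557–594, 2023.

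[14] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161:307–345, 2017.

[15] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.
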